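\documentclass[onecolumn]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\FedMac}{\texttt{FedMac}}

\title{A Short Convergence Proof for\\ Sparse Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized federated learning trains a shared model together with one model for each client. The main guarantee for the sparse method \FedMac{} of Liu et al.\ is a convergence theorem for both kinds of model. Its proof goes through five lemmas, two of them imported from earlier work. We obtain the same bounds, with explicit constants, from one induction on the size of the local gradients and one expansion of a square. The argument needs no unrolled drift recursion, no formula for the variance of client sampling, no gradient diversity bound and no convexity of the clients' outer objectives. It also allows larger learning rates and removes one of the four error terms. Taken literally, the printed statement omits three conditions on which its proof relies. We state these conditions and show by one-dimensional examples that none can simply be dropped.
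\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{fedavg}, clients take several gradient steps on their own data and a server averages the results. When the clients' distributions differ, a single model may serve them poorly, and personalized methods~\cite{perfedavg,pfedme} give each client its own. Liu, Li, Wang, Zhang, Shao and Geng~\cite{fedmac} introduced \FedMac, which couples the personalized and global models through their inner product and adds smoothed $\ell_1$ penalties to both.

Their main convergence result~\cite[Theorem~1]{fedmac} bounds the average suboptimality of the global model and the final distance of the personalized models from the optimum. It must account for inexact inner solutions, client drift, client sampling and heterogeneous data. The original proof treats each effect in a separate lemma and combines them in a fifth. We show that the last three can be handled together in a few lines.

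\subsection{Main Contributions}

We give a self-contained proof of both parts of the convergence theorem. It covers every number of local steps, every number of sampled clients and every aggregation parameter $\beta\ge1$, and it loses no factor of the condition number. The table shows what becomes of each step of the original proof.

\begin{center}
\begin{tabular}{ll}
\toprule
Step in \cite{fedmac} & In this paper\\
\midrule
Inner error (Lemma 1) & Kept, with its hypothesis made explicit\\
Drift recursion for squared norms (Lemma 2) & The triangle inequality\\
Variance of client sampling (Lemma 3) & Not needed\\
Gradient diversity (Lemma 4) & Not needed\\
One-round estimate (Lemma 5) & One expansion of a square\\
Tuning of the learning rate & Not needed\\
\bottomrule
\end{tabular}
\end{center}

We also settle how the statement must be read. The proof in~\cite{fedmac} uses strong convexity of the outer objectives, applies the variance bound at the output of the inner solver, and chooses a particular learning rate. None of these follows from the printed hypotheses, and without them the theorem is false. We assume a weaker form of each. The sparse recovery results~\cite[Theorems~2 and~3]{fedmac} concern a different question and are not treated here.

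\subsection{Organization and Main Notations}

Section~\ref{sec:bk} discusses earlier analyses and Section~\ref{sec:idea} explains the simplification. Section~\ref{sec:setup} recalls the method and fixes the assumptions. Section~\ref{sec:theory} states the results and Section~\ref{sec:end} concludes. All proofs are in the appendix. The norm $\norm{\cdot}$ is Euclidean, and the following notation is used throughout.

\begin{center}
\begin{tabular}{lc}
\toprule
Definition & Notation\\
\midrule
Numbers of clients and of sampled clients & $N$, $S$\\
Numbers of global rounds and of local steps & $T$, $R$\\
Local learning rate and aggregation parameter & $\eta>0$, $\beta\ge1$\\
Effective learning rate & $h=\eta\beta R$\\
Global model in round $t$ and optimal global model & $w^t$, $w^\star$\\
Mean squared distance (with $\Delta_0<\infty$) & $\Delta_t=\E\norm{w^t-w^\star}^2$\\
Mean suboptimality & $e_t=\E[F(w^t)-F(w^\star)]$\\
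Heterogeneity at the optimum & $\sigma_F^2=\frac1N\sum_i\norm{\nabla F_i(w^\star)}^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Background and Related Work}\label{sec:bk}

\subsection{Analyses of Conventional FL}

The standard analysis of federated averaging pairs a one-round progress lemma with a recursion for the squared client drift, as in Karimireddy et al.~\cite{scaffold}. Khaled, Mishchenko and Richt\'arik~\cite{khaled} measure heterogeneity only at the optimum, as we do. Malinovsky, Mishchenko and Richt\'arik~\cite{nastya} treat a round with a server step size as an approximate gradient step, which is also our point of view. Their strongly convex analysis uses convex local losses and the variance formula for sampling without replacement. Recently, Dai and Yan~\cite{daiyan} analyzed FedDyn and SCAFFOLD when only the average objective is strongly convex, again using convexity of each local objective. These works obtain finer information than the theorem considered here asks for, such as effective learning rates of order $1/L$ for $L$-smooth objectives.

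\subsection{Analyses of Personalized FL}

The closest earlier proofs are those of~\cite{fedmac} and of pFedMe by Dinh, Tran and Nguyen~\cite{pfedme}, which supplies the sampling and diversity lemmas of~\cite{fedmac}. From these two papers we keep the effective learning rate, the bound on the inner error, and the use of the gradient formula to pass from the global model to the personalized ones. Mishchenko, Hanzely and Richt\'arik~\cite{moreau} analyze Moreau envelope objectives with inexact inner solutions, for methods without local updates of the global model.

\subsection{Gradient Methods with Errors}

The ingredients of our proof are classical. Regarding a pass of small steps as one gradient step with an error is standard for incremental methods; see Bertsekas and Tsitsiklis~\cite{bt}. Drift estimates for unsquared norms appear, for example, in~\cite[Proposition~F.1]{perfedavg}. The use of steps of order $\mu/L^2$ for a $\mu$-strongly monotone, $L$-Lipschitz map goes back to Zarantonello~\cite{zarantonello}. Our contribution is to show that these tools alone give the full \FedMac{} bounds.

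\section{Towards a Simpler Analysis}\label{sec:idea}

Let $\mu_F$ and $L_F$ be the strong convexity and smoothness constants of the outer problem. The theorem of~\cite{fedmac} has two features that allow a shorter proof.

First, its effective learning rate satisfies $h\le\mu_F/(256L_F^2)$. An error of order $h^2L_F^2\Delta_t$ is therefore absorbed by the gain $h\mu_F\Delta_t$ from strong convexity. Gradients can be bounded by the distance to $w^\star$, and need not be compared with function values. This removes the diversity lemma.

Second, its bound contains the term $\sigma_F^2/\mu_F$, which exceeds the cost $h\sigma_F^2$ of sampling just one client. Nothing is lost if we replace the server's average by a single random client, using Jensen's inequality. This removes the sampling lemma.

It is then natural to measure a family $(u_i)_{i=1}^N$ of random vectors by
\[
\rms{u_i}=\Big(\frac1N\sum_{i=1}^N\E\norm{u_i}^2\Big)^{1/2}.
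\]
Here $i$ is a dummy index, and a vector without an index is a constant family. This is an $L^2$ norm, so it satisfies the triangle and Cauchy--Schwarz inequalities. In this norm the drift is at most the sum of the lengths of the local steps, and we need nothing more about it.

\section{FedMac}\label{sec:setup}

\subsection{\FedMac: Problem Formulation}

Fix $\lambda,\rho>0$ and $\gamma,\gamma_w\ge0$. The smoothed $\ell_1$ penalty is $\phi_\rho(x)=\rho\sum_{n=1}^d\log\cosh(x_n/\rho)$. It is convex, and its gradient $(\tanh(x_n/\rho))_n$ is $1/\rho$-Lipschitz. Let $\ell_i:\R^d\to\R$ be the expected loss of client $i$. All losses are assumed differentiable. The problem analyzed in~\cite{fedmac} is to minimize $F=\frac1N\sum_iF_i$, where
\begin{align*}
F_i(w)&=\min_{\theta\in\R^d}H_i(\theta;w)+\frac\lambda2\norm{w}^2+\gamma_w\phi_\rho(w),\\
H_i(\theta;w)&=\ell_i(\theta)+\gamma\phi_\rho(\theta)-\lambda\ip{\theta}{w}.
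\end{align*}
We write $\hat\theta_i(w)$ for the minimizer of $H_i(\cdot;w)$.

\subsection{\FedMac: Algorithm}

Given $w$, client $i$ draws a fresh mini-batch of $|\D|$ independent samples. Replacing $\ell_i$ by the mini-batch loss turns $H_i$ into $\tilde H_i$. An inner solver returns a point $\tilde\theta_i(w)$ with $\norm{\nabla\tilde H_i(\tilde\theta_i(w);w)}^2\le\nu$. In round $t$, each client sets $w_i^{t,0}=w^t$ and computes, for $0\le r<R$,
\begin{equation}\label{eq:local}
g_i^{t,r}=\lambda\big(w_i^{t,r}-\tilde\theta_i(w_i^{t,r})\big)+\gamma_w\nabla\phi_\rho(w_i^{t,r}),
\qquad w_i^{t,r+1}=w_i^{t,r}-\eta g_i^{t,r}.
\end{equation}
The server independently draws a uniformly random set $\mathcal S^t$ of $S$ clients and forms
\begin{equation}\label{eq:server}
w^{t+1}=(1-\beta)w^t+\frac\beta S\sum_{i\in\mathcal S^t}w_i^{t,R}
=\frac1S\sum_{i\in\mathcal S^t}\big(w^t-h\bar g_i^t\big),
\qquad \bar g_i^t=\frac1R\sum_{r=0}^{R-1}g_i^{t,r}.
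\end{equation}
The final personalized models are $\tilde\theta_i(w^T)$.

\begin{assumption}[Strong convexity]\label{as:sc}
Each $\ell_i+\gamma\phi_\rho$ is $\mu$-strongly convex, with $\mu>0$. This holds in particular if each $\ell_i$ is.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
At each fixed $\theta$, the gradient of a single-sample loss has mean $\nabla\ell_i(\theta)$ and variance at most $\gamma_\ell^2$. Consequently the mini-batch noise $\xi_i(\theta)=\nabla\tilde H_i(\theta;w)-\nabla H_i(\theta;w)$ satisfies
\begin{equation}\label{eq:var}
\E\norm{\xi_i(\theta)}^2\le\gamma_\ell^2/|\D|.
\end{equation}
\end{assumption}

\begin{assumption}[Conditions implicit in \cite{fedmac}, weakened]\label{as:imp}
(a) The average $F$ is $\mu_F$-strongly convex for some $\mu_F>0$.
(b) Either \eqref{eq:var} also holds at the returned point $\theta=\tilde\theta_i(w)$, or $\tilde H_i(\cdot;w)$ is almost surely $\mu$-strongly convex.
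\end{assumption}

The proof in~\cite{fedmac} uses (a) for every $F_i$, and its Lemma~1 uses the first alternative of (b). The basic properties of $F_i$ are as follows.

\begin{proposition}\label{prop}
Under Assumption~\ref{as:sc},
\[
\nabla F_i(w)=\lambda\big(w-\hat\theta_i(w)\big)+\gamma_w\nabla\phi_\rho(w),
\]
and this map is Lipschitz with constant $L_F=\lambda+\lambda^2/\mu+\gamma_w/\rho$. If $\lambda<\mu$, then $F_i$ is $(\lambda-\lambda^2/\mu)$-strongly convex.
\end{proposition}

Thus Assumption~\ref{as:imp} is automatic when the single-sample losses are $\mu$-strongly convex and $\lambda<\mu$.

\begin{remark}
The gradient formula and the constant $L_F$ are those of~\cite[Proposition~1]{fedmac}. That proposition involves the strong convexity constant $\mu_\phi$ of $\phi_\rho$ on $\R^d$, which is zero because $\nabla\phi_\rho$ is bounded. Its alternative for nonconvex $L$-smooth losses requires $\mu_\phi\ge L$ and is therefore empty, so Assumption~\ref{as:sc} loses no case. The proposition also asserts that $F_i$ is always strongly convex. This is incorrect: the term $\min_\theta H_i(\theta;w)$ is concave in $w$ and can outweigh the quadratic term.
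\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Convergence Analysis}

We need one lemma, which concerns only the inner solver.

\begin{lemma}[Inner error]\label{lem}
Under Assumptions~\ref{as:sc}, \ref{as:var} and \ref{as:imp}(b), every call of the inner solver satisfies
\[
\E\norm{\tilde\theta_i(w)-\hat\theta_i(w)}^2\le\delta^2:=\frac2{\mu^2}\Big(\frac{\gamma_\ell^2}{|\D|}+\nu\Big).
\]
\end{lemma}

Let $d_s$ be an integer that bounds the number of non-zero entries of $w^\star$, or else almost surely bounds that of $w^T$. The statement in~\cite{fedmac} does not say which model is meant, so we allow either.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:sc}--\ref{as:imp}, suppose that $\beta\ge1$ and $0<h=\eta\beta R\le\mu_F/(48L_F^2)$. For $T\ge1$ put
\[
\mathcal E=\frac{\Delta_0}{2hT}+12h\sigma_F^2+\frac{5\lambda^2\delta^2}{4\mu_F}.
\]
Then
\begin{align*}
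(a)\quad&\frac1T\sum_{t=0}^{T-1}\E\big[F(w^t)-F(w^\star)\big]\le\mathcal E,\\
(b)\quad&\frac1N\sum_{i=1}^N\E\norm{\tilde\theta_i(w^T)-w^\star}^2
\le\frac{32L_F^2}{\lambda^2\mu_F}\,\mathcal E+4\Big(\delta^2+\frac{\sigma_F^2+\gamma_w^2d_s}{\lambda^2}\Big).
\end{align*}
\end{theorem}

\begin{remark}
The three terms of $\mathcal E$ come from the initial error, the heterogeneity and the inner solver. The second is proportional to the learning rate, whereas the corresponding term $\sigma_F^2/\mu_F$ in~\cite{fedmac} is not.
\end{remark}

\subsection{Comparison with the Original Statement}

The bounds of~\cite{fedmac} are expressed through $\kappa_F=L_F/\mu_F$ and
\[
\hat\eta=\frac1{(18+256\kappa_F)L_F},\qquad
\Delta=\frac{\Delta_0}{\hat\eta T}+\frac{\sigma_F^2}{\mu_F}+\frac{\lambda^2\delta^2}{\mu_F}
+\sqrt{\frac{\sigma_F^2\Delta_0(N/S-1)}{TN}}.
\]
They are derived there for the single effective learning rate
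\[
h_T=\min\Big\{\hat\eta,\sqrt{\frac{\Delta_0}{M_2T}}\Big\},\qquad M_2=6\sigma_F^2\,\frac{N/S-1}{N-1},
\]
where $M_2=0$ if $S=N$, and $h_T=\hat\eta$ if $M_2=0$. Theorem~\ref{thm} gives them for this rate and for every larger one up to $\hat\eta$.

\begin{corollary}[Theorem 1 of \cite{fedmac}]\label{cor}
Under Assumptions~\ref{as:sc}--\ref{as:imp}, let $\beta\ge1$ and $h_T\le\eta\beta R\le\hat\eta$. Then the left-hand sides of (a) and (b) are at most
\[
2\Delta\qquad\text{and}\qquad
64\,\frac{L_F^2+\lambda^2}{\lambda^2\mu_F}\,\Delta+4\Big(\delta^2+\frac{\sigma_F^2+\gamma_w^2d_s^2}{\lambda^2}\Big),
\]
respectively.
\end{corollary}

\begin{remark}
The value of $\mu_F$ printed in~\cite{fedmac} is $\lambda+\gamma_w\mu_\phi=\lambda$. If $\lambda\le3\mu/4$, the bounds of Corollary~\ref{cor} hold with this value too, up to absolute factors. Indeed, $F$ is then $\lambda/4$-strongly convex by Proposition~\ref{prop}, and the printed threshold is at most $\lambda/(256L_F^2)\le(\lambda/4)/(48L_F^2)$, so Theorem~\ref{thm} applies.
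\end{remark}

\begin{remark}\label{rem:need}
The bound $\mathcal O(\Delta)$ in (a) becomes false if we delete Assumption~\ref{as:imp}(a), or Assumption~\ref{as:imp}(b), or the lower bound on the learning rate. Appendix~\ref{app:ex} gives an example for each. The examples play no part in the proofs.
\end{remark}

\section{Conclusions}\label{sec:end}

At the learning rates for which \FedMac{} was analyzed, the local gradients stay within twice their initial bound for a whole round. This fact and strong convexity of the average objective give the convergence bounds for both the global and the personalized models. The argument does not quantify the benefit of sampling more clients. In the original bound that benefit is already masked by the other terms, so nothing is lost.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
Since $\mu_F\le L_F$, the hypothesis on $h$ gives $2hL_F\le1$ and $48h\mu_F\le1$. Fix $t$ and put
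\[
x=w^t-w^\star,\qquad a=\rms{x}=\sqrt{\Delta_t},\qquad B=L_Fa+\sigma_F+\lambda\delta.
\]
Proposition~\ref{prop} and Lemma~\ref{lem} give
\begin{equation}\label{eq:input}
\rms{\nabla F_i(w^t)}\le L_Fa+\sigma_F,\qquad
\rms{g_i^{t,r}-\nabla F_i(w_i^{t,r})}\le\lambda\delta.
\end{equation}

\emph{The local steps.} We claim that, for $0\le r<R$,
\begin{equation}\label{eq:claim}
\rms{g_i^{t,r}-\nabla F_i(w^t)}\le\lambda\delta+2hL_FB,\qquad \rms{g_i^{t,r}}\le2B.
\end{equation}
Suppose this holds for all steps before $r$, which is vacuous for $r=0$. Then $\rms{w_i^{t,r}-w^t}\le2\eta rB\le2hB$, because $\beta\ge1$. The first bound follows from \eqref{eq:input} and the Lipschitz property of $\nabla F_i$. Adding $\rms{\nabla F_i(w^t)}$ gives $\rms{g_i^{t,r}}\le B+2hL_FB\le2B$, which completes the induction. By the triangle inequality, \eqref{eq:claim} also holds for the average $\bar g_i^t$.

\emph{One round.} Apply Jensen's inequality to \eqref{eq:server}, where each client is selected with probability $S/N$ independently of the local computations. Then expand the square and use \eqref{eq:claim} with Cauchy--Schwarz:
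\begin{align*}
\Delta_{t+1}\le\rms{x-h\bar g_i^t}^2
&\le a^2-2h\,\E\ip{x}{\nabla F(w^t)}+2ha(\lambda\delta+2hL_FB)+4h^2B^2\\
&\le\Delta_t-2he_t+h\big({-\mu_Fa^2}+2\lambda\delta a+8hB^2\big).
\end{align*}
The second line uses $L_Fa\le B$ and strong convexity in the form $\E\ip{x}{\nabla F(w^t)}\ge e_t+\mu_Fa^2/2$. Now
\[
2\lambda\delta a\le\frac{\mu_Fa^2}2+\frac{2\lambda^2\delta^2}{\mu_F},\qquad
8hB^2\le24h\big(L_F^2a^2+\sigma_F^2+\lambda^2\delta^2\big)
\le\frac{\mu_Fa^2}2+24h\sigma_F^2+\frac{\lambda^2\delta^2}{2\mu_F}.
\]
The terms in $\mu_Fa^2$ cancel, and we are left with
\begin{equation}\label{eq:round}
\Delta_{t+1}\le\Delta_t-2he_t+2hM,\qquad M=12h\sigma_F^2+\frac{5\lambda^2\delta^2}{4\mu_F}.
\end{equation}
Summing over $0\le t<T$ and dividing by $2hT$ proves (a).

\emph{The personalized models.} Since $e_t\ge\mu_F\Delta_t/2$, inequality \eqref{eq:round} also gives $\Delta_{t+1}\le(1-h\mu_F)\Delta_t+2hM$. Hence
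\[
\Delta_T\le(1-h\mu_F)^T\Delta_0+\frac{2M}{\mu_F}
\le\frac{\Delta_0}{h\mu_FT}+\frac{2M}{\mu_F}=\frac{2\mathcal E}{\mu_F}.
\]
By the definition \eqref{eq:local} of $g_i^{T,0}$,
\[
\lambda\big(\tilde\theta_i(w^T)-w^\star\big)=\lambda(w^T-w^\star)+\gamma_w\nabla\phi_\rho(w^T)-g_i^{T,0}.
\]
As $|\tanh|\le1$ and $\tanh0=0$, either meaning of $d_s$ gives $\norm{\nabla\phi_\rho(w^T)}\le\sqrt{d_s}+\norm{w^T-w^\star}/\rho$. Bounding $g_i^{T,0}$ by \eqref{eq:input} and using $\lambda+\gamma_w/\rho\le L_F$, we obtain
\[
\lambda\rms{\tilde\theta_i(w^T)-w^\star}\le2L_F\sqrt{\Delta_T}+\gamma_w\sqrt{d_s}+\sigma_F+\lambda\delta.
\]
The square of a sum of four terms is at most four times the sum of their squares, and (b) follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Theorem~\ref{thm} applies because $\hat\eta\le\mu_F/(256L_F^2)$. We have
\[
\frac{\Delta_0}{hT}\le\frac{\Delta_0}{\hat\eta T}+\sqrt{\frac{M_2\Delta_0}T},\qquad
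M_2\le\frac{12\sigma_F^2(N/S-1)}N,\qquad 12h\le\frac1{4\mu_F},
\]
where the first inequality comes from $h\ge h_T$. Therefore $\mathcal E\le2\Delta$. Finally, $d_s\le d_s^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
A differentiable $\mu$-strongly convex function $f$ satisfies
\begin{equation}\label{eq:mono}
\mu\norm{u-v}\le\norm{\nabla f(u)-\nabla f(v)}.
\end{equation}
The gradient of $\ell_i+\gamma\phi_\rho$ at $\hat\theta_i(w)$ equals $\lambda w$, so $\hat\theta_i$ is $\lambda/\mu$-Lipschitz. Let $m(w)=\min_\theta H_i(\theta;w)$. Testing each of the minima $m(v)$ and $m(w)$ at the minimizer of the other gives
\[
-\lambda\ip{\hat\theta_i(v)}{v-w}\le m(v)-m(w)\le-\lambda\ip{\hat\theta_i(w)}{v-w}.
\]
Hence $\nabla m=-\lambda\hat\theta_i$, which yields the gradient formula and the constant $L_F$. Since $\phi_\rho$ is convex, we also get $\ip{\nabla F_i(v)-\nabla F_i(w)}{v-w}\ge(\lambda-\lambda^2/\mu)\norm{v-w}^2$.
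\end{proof}

\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
We omit $i$ and $w$, and recall that $\nabla H(\hat\theta)=0$. Apply \eqref{eq:mono} to $H$ under the first alternative of Assumption~\ref{as:imp}(b), and to $\tilde H$ under the second. This gives
\[
\mu\norm{\tilde\theta-\hat\theta}\le\norm{\nabla\tilde H(\tilde\theta)-\xi(z)}\le\sqrt\nu+\norm{\xi(z)},
\]
with $z=\tilde\theta$ and $z=\hat\theta$, respectively. In the first case \eqref{eq:var} holds at $z$ by assumption. In the second it holds because $\hat\theta$ is independent of the fresh mini-batch. Square and take expectations.
\end{proof}

\section{Examples for Remark~\ref{rem:need}}\label{app:ex}

In all three examples $d=N=S=R=\beta=|\D|=1$ and $\gamma=\gamma_w=\nu=0$. Assumptions~\ref{as:sc} and~\ref{as:var} hold, $F$ has a unique minimizer, and $\sigma_F=0$.

\paragraph{Without Assumption~\ref{as:imp}(a).}
Take $\lambda=1$, exact gradients, and $\ell(\theta)=\theta^2/2+p(\theta)$ with $p(\theta)=\theta^4/4-\theta^3/3$. Then $\ell''\ge2/3$ and $F(w)=\min_\theta\{p(\theta)+(\theta-w)^2/2\}$. The unique minimizer is $w^\star=1$, with value $-1/12$. However, $\hat\theta(0)=0$ and $F(0)=0$, so the method started at $w^0=0$ never moves. The left-hand side of (a) is $1/12$ for every $T$. On the other hand, $\Delta=1/(\hat\eta T)\to0$ whatever positive value is assigned to $\mu_F$.

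\paragraph{Without Assumption~\ref{as:imp}(b).}
Take $\lambda=1/2$ and $\ell(\theta)=\theta^2/2$, so that $F(w)=w^2/8$. For $K\ge1$ put $\varepsilon=1/(2(K+2)^2)$ and $b(u)=\max\{0,1-|u|/\varepsilon\}$. A sample consists of a fair sign $s$ and an independent variable $U$, uniform on $[K,K+1]$. Its loss has derivative $\theta(1+s\,b(\theta-U))$. At each fixed $\theta$ this has mean $\theta$ and variance at most $2\varepsilon(K+2)^2=1$.

Start at $w^0=0$ with $\eta=\hat\eta$. The stopping rule allows the solver to return $\tilde\theta=U$ whenever $s=-1$. Since $w^1=\eta\tilde\theta/2$, we then have $\E F(w^1)\ge\eta^2K^2/64$. For $T=2$ the left-hand side of (a) is unbounded as $K\to\infty$, while $\Delta$ does not depend on $K$.

\paragraph{Without a lower bound on the learning rate.}
Take the same $\lambda$ and $\ell$, exact gradients, and $w^0=1$. Then $w^t=(1-\eta/4)^t$. For every fixed $T$, the left-hand side of (a) tends to $1/8$ as $\eta\to0$. But $\Delta=1/(\hat\eta T)$ does not depend on $\eta$ and is arbitrarily small for large $T$.

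\end{document}
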